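# A Short Proof of the Convergence Rate for Functional Regression on Manifold with Contamination

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lin & Yao (2021) showed that local linear regression on an estimated tangent space converges at a polynomial rate when the functional predictor lies on an unknown manifold and is observed with contamination. We give a short, self-contained proof. One inequality, obtained by counting observations near the vertices of a simplex, controls both the principal component step and the regression step. The argument treats interior and boundary points together, and needs neither eigenfunction perturbation nor moment expansions. It also gives a smaller contamination term.

*Some key words*: Contaminated functional data; Local linear smoothing; Manifold; Principal component analysis.

## 1. INTRODUCTION

Nonparametric regression on a generic function space cannot attain a polynomial rate of convergence (Mas, 2012). Lin & Yao (2021) avoid this obstacle in the model

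$$Y=g(X)+\varepsilon \tag{1}$$

by letting $X$ take values in an unknown $d$-dimensional manifold $\mathcal M\subset\mathcal L^2(D)$. Each of the $n$ predictors is recovered from about $m$ noisy measurements, with an error of order $m^{-\beta}$. Their main result, stated as Theorems 2 and 3, bounds the conditional mean squared error of a local linear estimator by

$$O_P\big(n^{-4/(d+4)}+m^{-4\beta/s}\big), \tag{2}$$

where $s=3+\epsilon$ in the interior of $\mathcal M$ and $s=4+\epsilon$ near its boundary.

The only proof we know of is the original one, which extends the analysis of Cheng & Wu (2013) for uncontaminated Euclidean predictors; see also Bickel & Li (2007). It expands the blocks of a local covariance operator and derives eigenfunction rates by perturbation. It then expands and inverts the design matrix block by block, once in the interior and once near the boundary.

We replace these calculations by two observations. First, the estimated tangent space only has to project onto the true one with a bounded inverse. The linear fit then absorbs the angle between the two spaces, so no rate for that angle is needed. Second, this projection property and the invertibility of the design matrix follow from the same lower bound on a sum of squares. The resulting proof gives (2) for every $s>2$ and at every point of $\mathcal M$.

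Several ingredients have precedents. Bounding a local polynomial estimator through its weights is standard (Tsybakov, 2009, §1.6). Sober et al. (2021) use a least-squares plane as a chart for polynomial fitting, and obtain the full approximation order for noiseless deterministic samples. Aamari & Levrard (2019) study tangent estimates by comparing least-squares criteria, and Aamari et al. (2023) analyse local principal components on manifolds with boundary. Bounding a Gram matrix from below by counting observations is the idea of the small-ball method (Koltchinskii & Mendelson, 2015). The conditioning of affine fits on estimated planes also arises, for a different model, in Wu & Maggioni (2026). Our proofs invoke no result from these papers or from Lin & Yao (2021).

Section 2 recalls the estimator and Section 3 states the results. They are proved in Section 4, using three lemmas established in Section 5.

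## 2. ESTIMATION OF FUNCTIONAL REGRESSION ON MANIFOLD

Let $\mathcal M$ be a compact $d$-dimensional $C^2$ submanifold of $\mathcal L^2=\mathcal L^2(D)$, with or without boundary. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from (1), and let $\hat X_i$ be the recovered version of $X_i$. The errors $\varepsilon_i$ have mean zero and variance $\sigma^2$, and are jointly independent of $\mathscr X=\{(X_i,\hat X_i):i=1,\dots,n\}$.

For $x\in\mathcal M$, put $\mathcal N(h)=\{i:\|\hat X_i-x\|<h\}$. Let $\hat\mu$ and $\hat{\mathcal C}$ be the sample mean and covariance operator of $\{\hat X_i:i\in\mathcal N(h_{pca})\}$. Orthonormal eigenfunctions $\hat\varphi_1,\dots,\hat\varphi_d$ for the $d$ largest eigenvalues of $\hat{\mathcal C}$ span the estimate $\hat T$ of the tangent space $T=T_x\mathcal M$. The estimator $\hat g(x)$ is the intercept $a$ in the solution of

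$$\min_{a\in\mathbb R,\ b\in\hat T}\ \sum_{i=1}^n K\left(\frac{\|\hat X_i-x\|}{h_{reg}}\right)\big(Y_i-a-\langle b,\hat X_i-x\rangle\big)^2. \tag{3}$$

We set $\hat g(x)=0$ if $\mathcal N(h_{pca})$ is empty or the solution is not unique.

This is the estimator of Lin & Yao (2021), with the scores centred at $x$ as in their proofs. They state their regression theorems on the event that the estimated dimension equals $d$, and we likewise use the true dimension in (3). Proposition 1 below shows that it need not be known.

## 3. THEORETICAL PROPERTIES

Let $m=m_n\to\infty$, and write $\delta=m^{-\beta}$ for a constant $\beta>0$. The following conditions are implied by those of Lin & Yao (2021).

(A1) The kernel $K$ is a bounded symmetric probability density, continuous on $(-1,1)$ and zero elsewhere.

(B1) With respect to the volume measure of $\mathcal M$, $X$ has a density that lies between two positive constants.

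(B2) The first and second derivatives of $g$ on $\mathcal M$ exist and are bounded.

(B3) For each $p\ge1$ there is a constant $C_p$ such that $E\|\hat X_i-X_i\|^p\le C_p\delta^p$ for all $i$ and $n$.

Unlike the original condition, (B3) allows the recovery errors to be dependent across subjects.

We call a deterministic bandwidth $h=h_n$ *admissible* if

$$h\to0,\qquad nh^d\to\infty,\qquad \delta=O(h^{1+\kappa})\ \text{ for some }\kappa>0. \tag{4}$$

The last requirement means that $h\gtrsim m^{-a}$ for some $0<a<\beta$, as in Lemmas 8 and 9 of their Supplementary Material.

**THEOREM 1.** *Suppose that* (A1) *and* (B1)–(B3) *hold, and that $h_{pca}$ and $h_{reg}$ are admissible. Let $x$ be any point of $\mathcal M$, possibly depending on $n$. Then, for every $\epsilon>0$,*

$$E\big[\{\hat g(x)-g(x)\}^2\mid\mathscr X\big]=O_P\left(h_{reg}^4+\frac{1}{m^{2\beta}h_{reg}^{\epsilon}}+\frac1{nh_{reg}^d}\right). \tag{5}$$

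*In particular, if $s>2$ and $h_{reg}\asymp\max\{n^{-1/(d+4)},m^{-\beta/s}\}$, then $h_{reg}$ is admissible and the left-hand side of* (5) *has the order* (2).

Theorem 1 contains Theorems 2 and 3 of Lin & Yao. We check this against the statements in their preprint, arXiv:1704.03005, where $\delta=n^{-\gamma}$ for some $\gamma>0$.

- They take $h_{pca}\asymp n^{-1/(d+2)}$ if $\gamma\ge2/d$, and $h_{pca}\asymp n^{-\gamma/2}$ otherwise. Both choices satisfy (4) with $\kappa=1$.
- Their interior bandwidth and rate are obtained with $s=3$ if $\gamma>3/(d+4)$, and with $s=3+\epsilon$ otherwise.
- Their boundary bandwidth and rate are obtained in the same way, with $4$ in place of $3$.

The preprint writes $\epsilon d$ in the bandwidth and $\epsilon$ in the rate. These must be read as the same arbitrary constant, because the squared bias is in general of order $h_{reg}^4$.

For general bandwidths, equations (9) and (14) of the journal's Supplementary Material give, in the interior, the bound (5) with the larger middle term $m^{-2\beta}h_{reg}^{-2-2\epsilon d}$. Those equations also identify the leading bias and variance constants. The constants are not part of the theorems, and we do not derive them.

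The middle term of (5) cannot be improved beyond the factor $h_{reg}^{-\epsilon}$.

*Example* 1. Let $\phi_1,\phi_2,\dots$ be orthonormal in $\mathcal L^2$, let $\mathcal M$ be the closed unit ball of $\mathrm{span}\{\phi_1,\dots,\phi_d\}$, and let $g(y)=\langle y,\phi_1\rangle$. If $\hat X_i=X_i+\delta\phi_1$, then $\hat T=T$ with probability tending to one, and

$$g(X_i)=g(x)-\delta+\langle\phi_1,\hat X_i-x\rangle .$$

The conditional bias of (3) is then exactly $-\delta$. If instead $\hat X_i=X_i+\delta\phi_{d+1}$, then $\mathcal N(h)$ is empty for $h\le\delta$. Thus some restriction like the last one in (4) is necessary.

The point $x$ may itself be available only through an estimate $\tilde x$. In that case we include $\tilde x$ in $\mathscr X$, which remains independent of the errors, and assume the following.

(B4) For each $p\ge1$, $E\|\tilde x-x\|^p\le C_p\delta^p$.

The next result is the counterpart of Theorem 4 of Lin & Yao (2021).

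**THEOREM 2.** *If* (B4) *also holds, then Theorem* 1 *remains true with $\hat g(\tilde x)$ in place of $\hat g(x)$.*

Both theorems persist when $d$ is replaced by any $\mathscr X$-measurable $\hat d$ with $\mathrm{pr}(\hat d=d)\to1$. Lin & Yao use a likelihood estimator, which we do not study. Our argument supplies an alternative.

**PROPOSITION 1.** *Let $L_k$ be the sum of the eigenvalues of $\hat{\mathcal C}$ beyond the $k$ largest, and let $\hat d$ be the least $k\ge0$ with $L_k\le h_{pca}^2/\log(1/h_{pca})$. Under the conditions of Theorem* 1, $\mathrm{pr}(\hat d=d)\to1$.

## 4. PROOFS OF MAIN THEOREMS

Positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, $i$ or $x$. Let $P$ and $\hat P$ be the orthogonal projections onto $T$ and $\hat T$. For a bandwidth $h$, put

$$\Delta_i=\|\hat X_i-X_i\|,\qquad U_i=(\hat X_i-x)/h,\qquad K_i=K(\|U_i\|),$$

and define the cone $\Gamma=\{v\in\mathcal L^2:\|Pv\|\ge\|v\|/2\}$.

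We use three facts, which are Lemmas 1(a), 2 and 3. The first is Taylor's formula: for all $y\in\mathcal M$,

$$\|(I-P)(y-x)\|+|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le C\|y-x\|^2, \tag{6}$$

where $\nabla g(x)\in T$ is the gradient. The second is that, for admissible $h$ and every $\epsilon>0$,

$$R(h)\equiv\sum_{i\in\mathcal N(h)}\big(\|X_i-x\|^2+\Delta_i\big)^2=O_P\{nh^d(h^4+\delta^2h^{-\epsilon})\}. \tag{7}$$

The third is that, for admissible $h$, with probability tending to one,

$$\sum_{i=1}^nK_i\big(a+\langle v,U_i\rangle\big)^2\ge cnh^d(a^2+\|v\|^2)\quad\text{for all }a\in\mathbb R,\ v\in\Gamma. \tag{8}$$

Since (8) holds for all $a$ and $v$ simultaneously, these may be chosen to depend on the data.

*Proof of Theorem* 1. *Step* 1: *the space $\hat T$ lies in $\Gamma$.* Let $h=h_{pca}$. We use the least-squares property of principal components (Pearson, 1901): among all $d$-dimensional affine planes, $\hat\mu+\hat T$ minimizes the sum of squared distances to the points $\hat X_i$, $i\in\mathcal N(h)$. Comparing it with $x+T$ and using (6), we get, for every unit vector $v\perp\hat T$,

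$$\sum_{i\in\mathcal N(h)}\langle v,\hat X_i-\hat\mu\rangle^2\le\sum_{i\in\mathcal N(h)}\|(I-\hat P)(\hat X_i-\hat\mu)\|^2\le\sum_{i\in\mathcal N(h)}\|(I-P)(\hat X_i-x)\|^2\le CR(h). \tag{9}$$

By (4) and (7) with $\epsilon=\kappa$, we have $R(h)=o_P(nh^{d+2})$. On the other hand, $K$ is bounded, so (8) with $a=\langle v,x-\hat\mu\rangle/h$ gives

$$\sum_{i\in\mathcal N(h)}\langle v,\hat X_i-\hat\mu\rangle^2\ge cnh^{d+2}\quad\text{for every unit vector }v\in\Gamma. \tag{10}$$

Hence, with probability tending to one, no unit vector orthogonal to $\hat T$ lies in $\Gamma$, and so $\|P(I-\hat P)\|_{op}\le1/2$.

Taking adjoints gives $\|u-\hat Pu\|\le\|u\|/2$ for $u\in T$. Thus $\hat P:T\to\hat T$, a map between two $d$-dimensional spaces, has all singular values at least $1/2$. The same is true of its adjoint $P:\hat T\to T$. Therefore

$$\hat T\subset\Gamma,\qquad P\hat T=T. \tag{11}$$

*Step* 2: *the weights are small.* From now on let $h=h_{reg}$, and work on the event where (8) and (11) hold. This event is determined by $\mathscr X$ and has probability tending to one. Put

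$$q_i=(1,\langle\hat\varphi_1,U_i\rangle,\dots,\langle\hat\varphi_d,U_i\rangle)^{\mathsf T},\qquad S=\sum_{i=1}^nK_iq_iq_i^{\mathsf T}.$$

Since $\hat T\subset\Gamma$, (8) shows that the smallest eigenvalue of $S$ is at least $cnh^d$. So (3) has a unique solution, and $\hat g(x)=\sum_iw_iY_i$, where $w_i=K_ie_1^{\mathsf T}S^{-1}q_i$ and $e_1=(1,0,\dots,0)^{\mathsf T}$. The weights vanish outside $\mathcal N(h)$ and satisfy

$$\sum_iw_iq_i=e_1,\qquad \sum_iw_i^2\le(\sup K)\,e_1^{\mathsf T}S^{-1}e_1\le\frac C{nh^d}. \tag{12}$$

*Step* 3: *the function $g$ is nearly affine in the estimated coordinates.* By (11), there is $b\in\hat T$ with $Pb=\nabla g(x)$ and $\|b\|\le2\|\nabla g(x)\|\le C$. Define $r_i=g(X_i)-g(x)-\langle b,\hat X_i-x\rangle$. Then

$$r_i=\{g(X_i)-g(x)-\langle\nabla g(x),X_i-x\rangle\}-\langle b,(I-P)(X_i-x)\rangle-\langle b,\hat X_i-X_i\rangle,$$

so $|r_i|\le C(\|X_i-x\|^2+\Delta_i)$ by (6).

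The identity in (12) gives $\sum_iw_i=1$ and $\sum_iw_i\langle b,\hat X_i-x\rangle=0$. Hence $\hat g(x)-g(x)=\sum_iw_i(r_i+\varepsilon_i)$. By the Cauchy–Schwarz inequality and (12),

$$E\big[\{\hat g(x)-g(x)\}^2\mid\mathscr X\big]=\Big(\sum_{i\in\mathcal N(h)}w_ir_i\Big)^2+\sigma^2\sum_iw_i^2\le\frac{C\{R(h)+\sigma^2\}}{nh^d}.$$

Now (7) yields (5).

Finally, if $h\asymp\max\{n^{-1/(d+4)},\delta^{1/s}\}$ with $s>2$, then $\delta=O(h^s)$ and $(nh^d)^{-1}=O(h^4)$. Thus $h$ is admissible, and (5) with $\epsilon=2s-4$ is $O_P(h^4)$, which is (2). □

*Proof of Theorem* 2. The estimator depends on the evaluation point and the recovered predictors only through their differences. Hence $\hat g(\tilde x)$ equals the estimator at $x$ computed from $\hat X_i'=\hat X_i+x-\tilde x$. By Minkowski's inequality the $\hat X_i'$ satisfy (B3), so the preceding proof applies to them unchanged. □

*Proof of Proposition* 1. Let $h=h_{pca}$ and $N=|\mathcal N(h)|$. With probability tending to one, $N\ge cnh^d$, by (8) with $a=1$ and $v=0$. The second sum in (9) equals $NL_d$, so $L_d=O_P(h^4+h^{2+\kappa})$.

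Some unit vector $v\in T\subset\Gamma$ is orthogonal to $\hat\varphi_1,\dots,\hat\varphi_{d-1}$. For this $v$, (10) gives $NL_{d-1}\ge cnh^{d+2}$. Since $N=O_P(nh^d)$ by Lemma 2, we get $h^2/L_{d-1}=O_P(1)$. Therefore $L_d\le h^2/\log(1/h)<L_{d-1}$ with probability tending to one. □

## 5. TECHNICAL LEMMAS

Let $\mathbb R^d_+$ be the half-space of vectors with nonnegative last coordinate. The first lemma contains all the geometry we need. Part (b) concerns only half of the tangent space, which is why the boundary needs no separate treatment.

**LEMMA 1.** *Under* (B1) *and* (B2), *there is a constant $C$ such that, for every $x\in\mathcal M$:*

(a) *inequality* (6) *holds for all $y\in\mathcal M$;*

(b) *there is a linear isometry $J:\mathbb R^d\to T$ with $\mathrm{dist}(x+Jz,\mathcal M)\le C|z|^2$ for all $z\in\mathbb R^d_+$;*

(c) *$C^{-1}r^d\le\mathrm{pr}(\|X-x\|\le r)\le Cr^d$ for $0<r\le1$.*

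*Proof.* Each point of $\mathcal M$ has a neighbourhood with a bi-Lipschitz parametrization $\psi$ by a ball or half-ball, on which $\psi$ and $g\circ\psi$ have bounded second derivatives. By compactness, finitely many of these cover $\mathcal M$ even after their radii are halved. Translating the parameter, we obtain constants $r_0,L>0$ such that every $x$ has a parametrization $\psi:V\to\mathcal M$ with the following properties:

- $\psi(0)=x$, and $V$ is convex and contains $\{t\in\mathbb R^d_+:|t|\le r_0\}$;
- $\psi(V)$ contains all points of $\mathcal M$ within distance $r_0$ of $x$;
- $\psi$ and $\psi^{-1}$ are $L$-Lipschitz, and the second derivatives of $\psi$ and $g\circ\psi$ are bounded by $L$.

The derivative $A=\psi'(0)$ has range $T$ and singular values in $[L^{-1},L]$. By Taylor's formula, uniformly in $x$ and $t\in V$,

$$\psi(t)=x+At+O(|t|^2),\qquad g\{\psi(t)\}=g(x)+\langle\nabla g(x),At\rangle+O(|t|^2). \tag{13}$$

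(a) If $\|y-x\|\le r_0$, then $y=\psi(t)$ with $|t|\le L\|y-x\|$, and (13) gives (6). For other $y$ it suffices that the left-hand side of (6) is bounded.

(b) The set $A\mathbb R^d_+$ is a half-space of $T$, so it equals $J\mathbb R^d_+$ for some linear isometry $J$. Given $z\in\mathbb R^d_+$, write $Jz=At$ with $t\in\mathbb R^d_+$ and $|t|\le L|z|$. If $|z|\le r_0/L$, then $t\in V$ and (13) applies. Otherwise the distance is at most $|z|\le L|z|^2/r_0$.

(c) For $r$ below a fixed constant, the set $\{t\in V:\|\psi(t)-x\|\le r\}$ contains a half-ball of radius $r/L$ and lies in a ball of radius $Lr$. The Jacobian of $\psi$ lies in $[L^{-d},L^d]$, so (B1) gives the claim. Larger $r$ are covered by increasing $C$. □

For admissible $h$ and fixed $\rho>0$, Markov's inequality and (B3) with $p>\max(1,d/\kappa)$ give

$$\max_i\mathrm{pr}(\Delta_i>\rho h)\le C_p\{\delta/(\rho h)\}^p=o(h^d). \tag{14}$$

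**LEMMA 2.** *Under* (B1)–(B3), *if $h$ is admissible, then $|\mathcal N(h)|=O_P(nh^d)$ and* (7) *holds for every $\epsilon>0$.*

*Proof.* If $i\in\mathcal N(h)$, then $\|X_i-x\|\le2\max(h,\Delta_i)$. By Lemma 1(c) and (14),

$$\mathrm{pr}\{i\in\mathcal N(h)\}\le\mathrm{pr}(\|X_i-x\|\le2h)+\mathrm{pr}(\Delta_i>h)\le Ch^d .$$

Since $\mathcal M$ is bounded, we also have $\|X_i-x\|^2\le4h^2+C\Delta_i$ for $i\in\mathcal N(h)$. Hölder's inequality with $p>\max(1,d/\epsilon)$ now yields

$$E\{R(h)\}\le C\sum_{i=1}^nE\big\{(h^4+\Delta_i^2)1_{i\in\mathcal N(h)}\big\}\le Cn\big(h^{d+4}+\delta^2h^{d-d/p}\big)\le Cnh^d(h^4+\delta^2h^{-\epsilon}).$$

Both claims follow from Markov's inequality. □

**LEMMA 3.** *Under* (A1) *and* (B1)–(B3), *if $h$ is admissible, then there is $c>0$ such that* (8) *holds with probability tending to one.*

*Proof.* By (A1), the interior points $z$ of $\mathbb R^d_+$ with $K(|z|)>0$ form a nonempty open set. Fix affinely independent points $z_0,\dots,z_d$ in it. Then $(a,t)\mapsto\max_j|a+t^{\mathsf T}z_j|$ is a norm on $\mathbb R^{d+1}$, and so is at least $\lambda(|a|+|t|)$ for some $\lambda>0$.

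Put $u_j=Jz_j$, with $J$ from Lemma 1(b). Since $|J^*v|=\|Pv\|$,

$$\max_{0\le j\le d}|a+\langle v,u_j\rangle|\ge\lambda(|a|+\|v\|/2)\qquad(a\in\mathbb R,\ v\in\Gamma). \tag{15}$$

Choose $0<\rho\le\lambda/4$ and $k_0>0$ such that $K\ge k_0$ within distance $\rho$ of each $|z_j|$. The constants $\lambda$, $\rho$ and $k_0$ depend only on $K$ and $d$. Let $I_j=\{i:\|U_i-u_j\|\le\rho\}$.

Given $a\in\mathbb R$ and $v\in\Gamma$, take $j$ attaining the maximum in (15). Every $i\in I_j$ has $K_i\ge k_0$ and $|a+\langle v,U_i\rangle|\ge\lambda(|a|+\|v\|/4)$. Therefore

$$\sum_{i=1}^nK_i\big(a+\langle v,U_i\rangle\big)^2\ge\frac{k_0\lambda^2}{16}\,(a^2+\|v\|^2)\min_{0\le j\le d}|I_j| .$$

It remains to count the $d+1$ sets $I_j$, which do not depend on $a$ or $v$. By Lemma 1(b), for large $n$ there is a nonrandom $y_j\in\mathcal M$ within distance $\rho h/3$ of $x+hu_j$. Then $i\in I_j$ whenever

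$$\|X_i-y_j\|\le\rho h/3\quad\text{and}\quad\Delta_i\le\rho h/3 .$$

The number of indices satisfying the first condition is binomial. By Lemma 1(c), its mean is at least $c_0nh^d\to\infty$ for a constant $c_0>0$. By Chebyshev's inequality, it exceeds $c_0nh^d/2$ with probability tending to one. The number of indices violating the second condition is $o_P(nh^d)$, by (14) and Markov's inequality. Hence $\min_j|I_j|\ge c_0nh^d/4$ with probability tending to one. □
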